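\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\title{\bf Positive Decomposition of General Kernels:\\ A Criterion, Its Limits, and Optimal Signed Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning in a reproducing kernel Kre\u{\i}n space (RKKS) presupposes that the kernel is a difference of two positive definite kernels. Liu, Huang, Chen and Suykens asked how to tell whether a given kernel has such a positive decomposition, and treated stationary kernels by signed measures. We answer the question without stationarity. For continuous kernels on a Polish space we give a necessary and sufficient condition in terms of finite kernel matrices. Its logical form cannot be simplified, because the decomposable kernels form a complete coanalytic set. Moreover, some kernels without an RKKS are decomposable almost everywhere under every data distribution. Without continuity the usual axioms do not settle the question: we construct a bounded Borel stationary kernel on the line that is decomposable if and only if the continuum hypothesis holds. Finally, we show that every decomposable kernel, after normalization, is represented by a signed measure on uniformly bounded features whose tails match its worst-case eigenvalue tails up to absolute constants. Negative weights are needed for this even when the kernel is positive definite.
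\end{abstract}

\section{Introduction}

Many similarity functions used in learning are symmetric but not positive definite (PD). The standard model for them is an RKKS \cite{ong}, which exists exactly when $k=k_+-k_-$ for two PD kernels \cite{schwartz}. Every kernel \emph{matrix} splits in this way by its eigendecomposition. That splitting changes with the data, however, and it need not come from a splitting of the kernel \emph{function}.

Liu et al.\ \cite{liu} therefore asked how to decide whether a given kernel has a positive decomposition. The problem goes back to Schwartz \cite{schwartz} and was posed again in \cite{dacosta}. For a stationary kernel on $\R^d$, the criterion of \cite{liu} is that its Fourier transform be a finite signed measure. Sampling this measure gives unbiased random features, with no eigendecomposition. Two questions remain. Is there a comparable criterion for general kernels? And what replaces the signed measure when there is no Fourier transform?

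We answer both. Our contributions are as follows.
\begin{itemize}
\item In Section~\ref{sec:exist}, we characterize the decomposable continuous kernels on any Polish space by a condition on nuclear norms of kernel matrices.
\item In Section~\ref{sec:limits}, we prove that no Borel condition, such as finiteness of a total mass, can replace it. We also show that failure of decomposability can be invisible to every data distribution, and that for one explicit Borel stationary kernel decomposability is independent of ZFC.
\item In Sections~\ref{sec:rep} and~\ref{sec:rf}, we construct a representing signed measure that is optimal at all scales at once. In particular, for $\alpha>1$, the eigenvalues are $O(j^{-\alpha})$ uniformly over data sets if and only if the kernel has an expansion in uniformly bounded features with coefficients $O(j^{-\alpha})$.
\end{itemize}

\section{Preliminaries and Related Works}

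\subsection{Reproducing kernel Kre\u{\i}n spaces}

A \emph{kernel} is a symmetric function $k:X\times X\to\R$. It is PD if all its Gram matrices are positive semidefinite. It is \emph{decomposable} if $k=k_+-k_-$ with $k_\pm$ PD, where no regularity is required of $k_\pm$.

A function $g:X\times Y\to\R$ \emph{factors} if $g(x,y)=\ip{a(x)}{b(y)}$ for some maps $a,b$ into a real Hilbert space. Finite sums of such functions factor. A kernel is decomposable exactly when it factors: given $a$ and $b$, use the feature maps $(a\pm b)/2$ for $k_\pm$, and the converse is clear.

Let $\|\cdot\|_*$ denote the nuclear norm. For $A\subseteq X$ and $B\subseteq Y$ put
\[
\nu_g(A,B)=\sup\Big\{\frac{\|[g(x_i,y_j)]\|_*}{\sqrt{mn}}:\ m,n\ge1,\ x_1,\dots,x_m\in A,\ y_1,\dots,y_n\in B\Big\}.
\]
Repetitions are allowed, and the value is $0$ if a set is empty. This quantity is monotone and finitely subadditive in each set. If $g$ is continuous, it does not change when the sets are replaced by their closures. We use the following classical fact.

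\begin{proposition}[{\cite{pisierGT}, \cite[Theorem 9]{lss}}]\label{prop:gamma}
$\nu_g(A,B)\le t$ if and only if $g=\ip{a(\cdot)}{b(\cdot)}$ on $A\times B$ with $\sup\|a\|\cdot\sup\|b\|\le t$.
\end{proposition}

\subsection{Signed measures}

A finite signed Radon measure $\mu$ on the compact cube $[-1,1]^X$ \emph{represents} $k$ if
\[
k(x,y)=\int\varphi(x)\varphi(y)\,\mu(\mathrm d\varphi)\qquad(x,y\in X).
\]
The representation in \cite{liu} is the case where $\mu$ is carried by sines and cosines. We write $\|\mu\|_s$ for the total variation left after the $s$ heaviest atoms are deleted, so that $\|\mu\|_0$ is the total mass.

For data $x_1,\dots,x_n$ with Gram matrix $K$, let $\sigma_1\ge\sigma_2\ge\cdots$ be the absolute eigenvalues of $K/n$, padded with zeros. The \emph{worst-case eigenvalue tail} is
\[
\tau_s(k)=\sup_{n,\ x_1,\dots,x_n\in X}\ \sum_{j>s}\sigma_j\qquad(s\ge0).
\]

\subsection{Coanalytic sets}

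We follow \cite{kechris}. A \emph{Polish} space is a separable, completely metrizable space. A \emph{portion} of a set is a nonempty relatively open subset of it. A set is \emph{coanalytic} if it has the form $\{u:(u,v)\in\mathcal B\text{ for all }v\}$, with $\mathcal B$ Borel in a product of Polish spaces. This class is closed under countable unions, countable intersections and universal quantification over Polish spaces. A coanalytic set is \emph{complete} if every coanalytic subset of $\N^\N$ is its preimage under a continuous map. Such a set is not Borel.

\subsection{Related works}

Schwartz \cite{schwartz} showed that $k$ is decomposable exactly when it has a PD majorant, and gave a non-decomposable example; see also \cite{alpay,bdt}. As noted in \cite{dacosta}, this condition is no easier to test than the definition. The criteria of \cite{liu,dacosta} concern invariant kernels. Shulman, Todorov and Turowska \cite{stt} study the almost-everywhere version of factorization, for fixed measures, under the name of local Schur multipliers. Our complexity result parallels the Kaufman--Solovay theorem on sets of uniqueness \cite{kl}. An independence result for a different problem in learning theory is \cite{bendavid}.

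On the quantitative side, signed Fourier features are developed further in \cite{luo,wang}, and data-dependent Nystr\"om methods for indefinite matrices in \cite{chen}. Landmarks of maximal determinant give uniform error bounds for PD kernels \cite{nu} and entrywise bounds for general matrices \cite{skeleton}. We adapt that idea to obtain a residual with a small \emph{positive decomposition}. Worst-case singular values also appear in the theory of Schur multipliers of $S_p$ for $p<1$ \cite{ap}. The case $s=0$ of Theorem~\ref{thm:rep} is Grothendieck's theorem, and the use of Kashin subspaces to prove it is known \cite{pisierGT}; see also \cite{ks}. What we add is the control of all tails simultaneously, with features computed from kernel evaluations.

\section{Model}

\subsection{Existence of a positive decomposition}\label{sec:exist}

\begin{theorem}\label{thm:exist}
A continuous kernel $k$ on a Polish space $X$ is decomposable if and only if the following holds.
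\begin{quote}
{\rm(N)} Every nonempty closed set $F\subseteq X$ has a portion $B$ such that every nonempty closed set $G\subseteq X$ has a portion $A$ with $\nu_k(A,B)<\infty$.
\end{quote}
In this case $k_+$ and $k_-$ can be chosen Borel measurable.
\end{theorem}
\begin{proof} See Appendix~\ref{app:exist}. \end{proof}

\noindent{\bf Remark:} Condition (N) involves only finite matrices of values of $k$, with no search for an auxiliary kernel. Hence non-decomposability always has a certificate: one closed set $F$, together with one closed set $G$ for each of its countably many basic portions.

\subsection{Limits of any criterion}\label{sec:limits}

Condition (N) quantifies over all closed sets, whereas \cite{liu} tests a single number. The next theorem shows that a quantifier of this kind is unavoidable.

\begin{theorem}\label{thm:hard}
Let $\mathcal C$ be the Banach space of $C^r$ kernels on $[0,1]^d$, where $r$ is an integer with $0\le r<d/2$.\\
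(i) {\bf Complexity:} The decomposable kernels form a complete coanalytic subset of $\mathcal C$.\\
(ii) {\bf Invisibility to data:} There is a non-decomposable $k\in\mathcal C$ such that, for every Borel probability measure $P$, the restriction of $k$ to some Borel set of full $P$-measure is decomposable.\\
Both statements also hold for the continuous stationary kernels on a certain compact subset of $\R$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:hard}. \end{proof}

\noindent{\bf Remark:} \textit{(i)} There is thus no Borel functional $M:\mathcal C\to[0,\infty]$ such that decomposability is equivalent to $M(k)<\infty$. This rules out every quantity built from kernel values by continuous operations and countably many limits or suprema.\\
\textit{(ii)} Under any $P$, the Gram matrices of the kernel in (ii) agree almost surely with those of a decomposable kernel.\\
\textit{(iii)} The threshold $d/2$ is sharp. For $r>d/2$, the sections $k(x,\cdot)$ lie in the Sobolev space $H^r$, which has a reproducing kernel $h$. Then $k(x,y)=\ip{k(x,\cdot)}{h(y,\cdot)}$ factors. We do not treat $r=d/2$.

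\medskip
For discontinuous kernels, the answer can depend on the axioms of set theory.

\begin{theorem}\label{thm:ch}
There is a bounded even Borel function $\kappa:\R\to\R$, vanishing outside a compact null set, such that the stationary kernel $\kappa(x-y)$ on $\R$ is decomposable if and only if $2^{\aleph_0}=\aleph_1$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:ch}. \end{proof}

The construction of $\kappa$ is explicit and the equivalence is proved in ZFC. By the theorems of G\"odel and Cohen, if ZFC is consistent then it neither proves nor refutes that this kernel has an RKKS. Its Fourier transform is zero in either case.

\subsection{Representation by an optimal signed measure}\label{sec:rep}

Let $k$ be decomposable and put $w(x)^2=1+k_+(x,x)+k_-(x,x)$. Then $k(x,y)/(w(x)w(y))$ has $\tau_0\le1$. After this normalization, the next theorem applies to every kernel that has an RKKS.

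\begin{theorem}\label{thm:rep}
There is an absolute integer constant $C$ with the following property. Let $k$ be a kernel on any set $X$, with $\tau_0(k)<\infty$.\\
(i) {\bf Representation:} Some signed measure $\mu$ represents $k$ and satisfies $\|\mu\|_{Cs}\le C\tau_s(k)$ for all $s\ge0$.\\
(ii) {\bf Optimality:} Every representing measure satisfies $\|\mu\|_s\ge\tau_s(k)$ for all $s\ge0$.\\
(iii) {\bf Features:} If $\tau_s(k)\to0$, then
\begin{equation}\label{eq:exp}
k(x,y)=\sum_{j\ge1}c_j\varphi_j(x)\varphi_j(y),\qquad |\varphi_j|\le1,
\end{equation}
with $\sum_{j>Cs}|c_j|\le C\tau_s(k)$ for all $s\ge0$. There are fixed landmarks $z_1,z_2,\dots\in X$ such that $\varphi_j(x)$ is a continuous piecewise linear function of $k(x,z_1),\dots,k(x,z_j)$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:rep}. \end{proof}

\begin{corollary}\label{cor}
(i) Let $\alpha>1$. Then $\sigma_j=O(j^{-\alpha})$ uniformly over data sets if and only if \eqref{eq:exp} holds with $c_j=O(j^{-\alpha})$.\\
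(ii) A continuous kernel on a compact space is a difference of two continuous PD kernels if and only if $\tau_s(k)\to0$.
\end{corollary}
\begin{proof}
(i) The eigenvalue bound gives $\tau_s=O((s+1)^{1-\alpha})$. Apply Theorem~\ref{thm:rep}(iii), sort the $|c_j|$, and use $s|c_{2s}|\le\sum_{j>s}|c_j|$. Conversely, $s\sigma_{2s}\le\tau_s\le\sum_{j>s}|c_j|$.

(ii) Since $k$ is bounded, $\tau_s\to0$ implies $\tau_0<\infty$. The series \eqref{eq:exp} then has continuous terms and summable coefficients, and we split it by the sign of $c_j$. Conversely, the feature maps of continuous $k_\pm$ have compact ranges. These lie within $\varepsilon$ of subspaces of some finite total dimension $s$, which gives $\tau_s\le2\varepsilon^2$.
\end{proof}

\subsection{Randomized feature map}\label{sec:rf}

We keep the heavy atoms, as is usual in unbiased sparsification \cite{barnes}, and sample the remainder as in \cite{liu}.

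\medskip\noindent{\bf Algorithm 1.} The input is the measure $\mu$ of Theorem~\ref{thm:rep}(i) and an integer $s\ge1$.
\begin{enumerate}
\item Keep the $s$ heaviest atoms $\varphi_j$, with weights $c_j$. Let $\mu'$ be the remainder and put $m=\|\mu\|_s$.
\item If $m>0$, draw $\psi_1,\dots,\psi_s$ independently from $|\mu'|/m$, and let $\xi_j=\frac{\mathrm d\mu'}{\mathrm d|\mu'|}(\psi_j)\in\{\pm1\}$.
\item Output $\tilde k(x,y)=\sum_jc_j\varphi_j(x)\varphi_j(y)+\frac ms\sum_j\xi_j\psi_j(x)\psi_j(y)$.
\end{enumerate}

\begin{proposition}
The estimator $\tilde k$ is unbiased. For any $x_1,\dots,x_n$, with probability at least $1-\delta$,
\[
\max_{i,j}|\tilde k(x_i,x_j)-k(x_i,x_j)|\le C\tau_{\lfloor s/C\rfloor}(k)\sqrt{2\log(2n^2/\delta)/s}.
\]
\end{proposition}
\begin{proof}
The variables $m\xi_j\psi_j(x)\psi_j(y)$ lie in $[-m,m]$ and have mean $\int\varphi(x)\varphi(y)\,\mathrm d\mu'$. Apply Hoeffding's inequality and a union bound.
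\end{proof}

Under Corollary~\ref{cor}(i), the error is $O(s^{1/2-\alpha})$ up to the logarithm. This is the order of the root mean square error of the truncated eigendecomposition when $\sigma_j\asymp j^{-\alpha}$, although our features never see the data. We make no claim about the cost of finding $\mu$, which is done once for each kernel and domain.

\section{Examples}

\noindent{\bf Stationary kernels on $\R^d$:} A continuous kernel $\kappa(x-y)$ is decomposable if and only if $\chi\kappa$ has an integrable Fourier transform for every $\chi\in C_c^\infty(\R^d)$. This is the pointwise form of a result in \cite{stt}, and we derive it from (N) in Appendix~\ref{app:exist}. For instance, $\cos\|x-y\|^2$ is decomposable. It is not the transform of a finite measure, because it is not uniformly continuous. The necessity statement in \cite{liu} thus needs an assumption on $k_\pm$; its proof takes them to be continuous and stationary.

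\medskip\noindent{\bf Dot-product kernels on the sphere:} Let a continuous dot-product kernel on $\mathbb S^{d-1}$, $d\ge3$, have eigenvalue $\lambda_\ell$ on the $N_\ell=O(\ell^{d-2})$ harmonics of degree $\ell$. By the addition theorem, its part of degree $\ell$ is, up to sign, a PD kernel with constant diagonal $|\lambda_\ell|N_\ell$. Hence $\tau_s\le\sum_{\ell>L}|\lambda_\ell|N_\ell$ whenever $s\ge\sum_{\ell\le L}N_\ell$. For the two-layer ReLU neural tangent kernel, $\lambda_\ell=O(\ell^{-d})$ \cite{bm}. For fixed $d$, Algorithm~1 therefore has error $O(s^{-1/2-1/(d-1)})$ up to the logarithm. No extension of the kernel beyond the sphere is needed.

\medskip\noindent{\bf A PD kernel that needs negative weights:} On the unit ball of $\ell^2$, let $k(x,y)=\sum_jj^{1-\alpha}x_jy_j$ with $\alpha>1$. Then $\tau_s\le(s+1)^{1-\alpha}$, so \eqref{eq:exp} holds with $c_j=O(j^{-\alpha})$.

Suppose that a \emph{nonnegative} $\mu$ represents $k$. Fix $n$ and put $v=(\varphi(e_1),\dots,\varphi(e_n))$. For rational $x$ in the unit ball of $\R^n$, bilinearity of $k$ gives $\int(\varphi(x)-\ip vx)^2\,\mathrm d\mu=0$. Since $|\varphi|\le1$, it follows that $\|v\|\le1$ almost everywhere. Also $\int vv^\top\mathrm d\mu=\operatorname{diag}(j^{1-\alpha})_{j\le n}$, and deleting $s$ atoms changes this matrix by rank at most $s$. Taking traces and letting $n\to\infty$ gives
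\[
\|\mu\|_s\ge\sum_{j>s}j^{1-\alpha}.
\]
So nonnegative measures lose a full power of $s$, and for $\alpha\le2$ none exists.

\section{Conclusion}

For continuous kernels, condition (N) decides whether an RKKS exists, and no Borel condition does. For Borel kernels the question can be independent of ZFC. When an RKKS exists, the signed-measure model of \cite{liu} extends to it, and the best attainable tails are the worst-case eigenvalue tails. Computing such measures efficiently for specific high-dimensional kernels remains open.

\appendix
\bigskip\noindent Appendices~\ref{app:exist}--\ref{app:rep} prove Theorems~\ref{thm:exist}--\ref{thm:rep}, in that order. Appendix~\ref{app:rep} is independent of the other three.

\section{Proof of Theorem~\ref{thm:exist}}\label{app:exist}

We begin with a standard gluing lemma; compare \cite{stt}.

\begin{lemma}\label{lem:glue}
A function $g:X\times Y\to\R$ factors if and only if there are countable covers $(A_n)$ of $X$ and $(B_m)$ of $Y$ with $\nu_g(A_n,B_m)<\infty$ for all $n,m$. If $X,Y$ are Polish and $g$ is continuous, the covers can be taken closed, and the factors can be taken Borel with values in a separable space.
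\end{lemma}
\begin{proof}
If $g$ factors, use the sets $\{\|a\|\le n\}$ and $\{\|b\|\le m\}$. Conversely, make the covers disjoint and take bounded factors $a_{nm},b_{nm}$ on $A_n\times B_m$ by Proposition~\ref{prop:gamma}. Extend them by zero. Rescale each pair so that $\|a_{nm}\|\le2^{-m}$ if $m>n$, and $\|b_{nm}\|\le2^{-n}$ if $m\le n$. Then $a=\bigoplus a_{nm}$ and $b=\bigoplus b_{nm}$ have finite norm at every point, and they factor $g$.

If $g$ is continuous, pass to closures before making the covers disjoint. On each block, project $a_{nm}$ onto the closed span of the values of $b_{nm}$. Then project $b_{nm}$ onto the closed span of the new values of $a_{nm}$. Both maps now span the same space, and each is bounded and continuous against a total set of vectors. They are therefore weakly continuous. The space is consequently separable, and the maps are Borel.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
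\textit{(i)} Necessity. Take closed covers from Lemma~\ref{lem:glue}. By Baire's theorem, $F$ has a portion inside some $B_m$, and every $G$ has a portion inside some $A_n$.

\textit{(ii)} Sufficiency. We first note an exhaustion principle. If a family $\mathcal I$ contains a portion of every nonempty closed set, then countably many members of $\mathcal I$ cover $X$. Indeed, let $U$ be the union of all open sets that can be so covered. By the Lindel\"of property, $U$ can be so covered. If $U\ne X$, some portion $V\setminus U$ of $X\setminus U$, with $V$ open, belongs to $\mathcal I$. Then $V\subseteq U$, a contradiction.

Call $B$ \emph{tame} if $X$ is a countable union of sets $A$ with $\nu_k(A,B)<\infty$. By the principle, each portion $B$ supplied by (N) is tame. By the principle again, $X$ is a union of tame sets $B_1,B_2,\dots$, which we make disjoint. By subadditivity there are functions $u_m:X\to\N$ with $\nu_k(\{u_m\le t\},B_m)<\infty$ for all $t$.

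We now diagonalize, as in the separation of countably generated orthogonal families (see \cite{tod}). For $x\in B_n$ put
\[
w(x)=\max\{n,u_1(x),\dots,u_n(x)\}.
\]
The set $X_t=\{w\le t\}$ is the union of the pieces $X_t\cap B_n$ with $n\le t$. If $m\le n$, then $X_t\cap B_n\subseteq\{u_m\le t\}$, so $\nu_k(X_t\cap B_n,X_t\cap B_m)<\infty$. By symmetry of $k$, this also holds for $m>n$. Hence $\nu_k(X_t,X_t)<\infty$. The sets $X_t$ increase to $X$, and Lemma~\ref{lem:glue} gives a Borel decomposition.
\end{proof}

\noindent{\bf The stationary example.} Suppose that every $\chi\kappa$ has an integrable Fourier transform. Fourier inversion gives bounded factors of $\kappa(x-y)$ on every ball, so (N) holds.

Conversely, (N) with $F=\R^d$ gives an open ball $B$, with centre $y_0$ and radius $\rho$. Given $z_0$, let $G$ be the closed ball of radius $\rho/2$ about $y_0+z_0$. We obtain an open ball $A\subseteq G$ with $\nu_k(A,B)<\infty$, and $z_0\in A-B$. Choose $\alpha\in C_c^\infty(A)$ and $\beta\in C_c^\infty(B)$ such that $\psi(z)=\int\alpha(y+z)\beta(y)\,\mathrm dy$ is nonzero at $z_0$. With bounded Borel factors $a,b$ on $A\times B$,
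\[
\psi(z)\kappa(z)=\int\ip{(\alpha a)(y+z)}{(\beta b)(y)}\,\mathrm dy.
\]
This function has an integrable Fourier transform, by Plancherel and Cauchy--Schwarz. By a partition of unity, any $\chi\kappa$ is a finite sum of such functions multiplied by test functions.

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\subsection{The set is coanalytic}

Fix a countable base of the compact metric space $X$, and give its nonempty closed subsets the Hausdorff metric. For basic open sets $U,V$, the map $(k,F,G)\mapsto\nu_k(G\cap U,F\cap V)$ is lower semicontinuous. This is because a strict lower bound is witnessed by finitely many points, which can be perturbed. Condition (N) therefore has the form $\forall F\,\exists V\,\forall G\,\exists U$ followed by a Borel condition. Both existential quantifiers are countable, so (N) defines a coanalytic set.

\subsection{A family of functions on a Cantor space}

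Choose integers $n_l$ so large that $\varepsilon_l:=l\,2^{-n_l/2}\le2^{-l}$. Let $T=\prod_{l\ge1}\{0,1\}^{n_l}$ and $\Omega=\{0,1\}^\N\times T$. Let $\theta_l(z,z')\in\{0,1\}$ depend only on the first $l$ digits of $z$ and $z'$. Define the continuous function
\[
g\big((z,t),(z',t')\big)=\sum_{l\ge1}\theta_l(z,z')\,\varepsilon_l\,(-1)^{t_l\cdot t_l'}.
\]
We use two facts.
\begin{itemize}
\item[(a)] If all but finitely many $\theta_l$ vanish on $A\times B$, then $\nu_g(A,B)<\infty$. Indeed, this block is bounded and has finitely many distinct rows.
\item[(b)] Let $U,U'\subseteq T$ be cylinders that constrain only levels up to $L$. If $\theta_l(z,z')=1$ for some $l>L$, then $\nu_g(\{z\}\times U,\{z'\}\times U')\ge l-1$. To see this, vary $t_l$ and $t_l'$ alone. The resulting matrix is $\varepsilon_l$ times a Hadamard matrix of order $2^{n_l}$, plus a constant matrix with entries in $[-1,1]$. Their normalized nuclear norms are $l$ and at most $1$.
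\end{itemize}

\noindent{\bf Construction for (i).} Let $Q$ be the set of binary sequences with finitely many ones. By a theorem of Hurewicz \cite[\S27.B]{kechris}, the compact sets $K\subseteq\{0,1\}^\N$ that are contained in $Q$ form a complete coanalytic set. Given a compact $K$, let $\theta_l=1$ exactly when $z_l=1$ and $(z_1,\dots,z_l)$ is a prefix of an element of $K$. Each $\theta_l$ is locally constant as a function of $K$.

If $K\subseteq Q$, every $z$ has $\theta_l=1$ for only finitely many $l$; for $z\notin K$ this holds because $K$ is closed. Group the rows by the last such $l$. Then $g$ factors, by (a) and Lemma~\ref{lem:glue}.

Suppose instead that $z\in K\setminus Q$. If $g$ factored, Lemma~\ref{lem:glue} and Baire's theorem would give cylinders with $\nu_g(\{z\}\times U,\{z\}\times U')<\infty$. This contradicts (b). Thus $g$ factors exactly when $K\subseteq Q$.

\medskip\noindent{\bf Construction for (ii).} Let $p_m(z)$ be the position of the $m$-th one in $z$, or $\infty$ if there is none. Let $\theta_l(z,z')=1$ exactly when $p_1(z')=m$ and $p_m(z)=l$ for some $m\le l$.

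Suppose that $g$ factors, and take closed covers from Lemma~\ref{lem:glue}. Some row set contains a cylinder $[\omega]\times U$, where $[\omega]$ is the set of sequences with a given finite prefix $\omega$. Let $\omega$ have $m-1$ ones, and fix $z'$ with $p_1(z')=m$. Some column set contains $\{z'\}\times U'$ for a cylinder $U'$. On $[\omega]$, the function $p_m$ takes arbitrarily large finite values. By (b) the block has $\nu_g=\infty$, a contradiction.

Now let $P$ be a finite Borel measure on the rows. Choose $L_m$ with $P(L_m<p_m<\infty)\le2^{-m}$, and put
\[
A_n=\{(z,t):\text{ for every }m,\ p_m(z)\le\max(L_m,n)\text{ or }p_m(z)=\infty\}.
\]
By Borel--Cantelli, $\bigcup_nA_n$ has full measure. Partition the columns by the value of $p_1(z')$. Fact (a) applies to each resulting block, so $g$ factors on $(\bigcup_nA_n)\times\Omega$.

\subsection{Realization as kernels}

\noindent{\bf Smooth kernels.} Take two disjoint cubes in $[0,1]^d$, one for rows and one for columns. Inside every cube of level $l-1$, place $2^{n_l+1}$ cubes of level $l$, indexed by $(z_l,t_l)$, whose concentric doubles are disjoint and contained in the parent. Their side can be taken to be $\delta_l=c_d\,\delta_{l-1}2^{-n_l/d}$, with $c_d>0$ depending only on $d$. This produces two copies of $\Omega$.

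The $l$-th term of $g$ is constant on each pair of level-$l$ cubes. Extend it by products of smooth bumps that equal one on these cubes and are supported in their doubles. The extension has $C^r$ norm
\[
O(\varepsilon_l\delta_l^{-r})=O\big(l\,\delta_{l-1}^{-r}\,2^{n_l(r/d-1/2)}\big).
\]
Since $r<d/2$, we can choose the $n_l$ inductively so that this norm is at most $2^{-l}$ for every choice of $\theta_l$. Let $\bar g$ be the sum of the extensions, and put $k(x,y)=\bar g(x,y)+\bar g(y,x)$. Then $k\in\mathcal C$, and in construction (i) it depends continuously on $K$.

The kernel $k$ contains $g$ as a block. A point outside the row copy of $\Omega$ meets row bumps of only finitely many levels. Grouping such points by their last level shows that $\bar g$ factors on these rows against all columns. The same holds for points outside the column copy. Hence $k$ is decomposable exactly when $g$ factors, and this remains true after deleting any subset of the row copy. This proves (i) and (ii).

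\medskip\noindent{\bf Stationary kernels.} Identify the two copies of $\Omega$ with the Cantor sets
\[
E=\Big\{2+\sum_{i\ge1}a_i5^{-i}\Big\},\qquad E'=\Big\{-\sum_{i\ge1}2b_i5^{-i}\Big\},\qquad a_i,b_i\in\{0,1\}.
\]
Subtraction embeds $E\times E'$ homeomorphically in $[2,3]$, while $E-E$ and $E'-E'$ lie in $[-\frac12,\frac12]$. Consider the kernel on $E\cup E'$ that equals $g$ on $E\times E'$, its transpose on $E'\times E$, and zero elsewhere. It is therefore a continuous even function of $x-y$. It depends continuously on $g$, and both conclusions carry over. \qed

\section{Proof of Theorem~\ref{thm:ch}}\label{app:ch}

The combinatorial ingredients are Sierpi\'nski's covering of the plane and the Erd\H{o}s--Hajnal pigeonhole argument for grids. We include both.

A \emph{signed grid of size $N$} is a function $f:\R^2\to\R$ with values $\pm N^{-1/2}$ on a set $S\times T$, where $|S|=|T|=N$, and value $0$ elsewhere. Let $E=\N\times\R^2$, and let $E'$ be the set of all sequences of signed grids. Both are standard Borel spaces. Define the bounded Borel function
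\[
g\big((j,p),(f_1,f_2,\dots)\big)=f_j(p).
\]

\subsection{If $2^{\aleph_0}=\aleph_1$, then $g$ factors}

Well-order $\R$ in type $\omega_1$. For each $t$, list $t$ and its predecessors as $h_1(t),h_2(t),\dots$, with repetitions allowed. The graphs of the $h_n$ and their reflections in the diagonal cover $\R^2$. Each of these countably many sets $\Gamma$ meets an $N\times N$ grid in at most $N$ points. Hence every column of $g$ has $\ell^2$ norm at most $1$ on $\{j\}\times\Gamma$. Taking coordinate vectors as row factors gives $\nu_g(\{j\}\times\Gamma,E')\le1$, and Lemma~\ref{lem:glue} applies.

\subsection{If $2^{\aleph_0}\ge\aleph_2$, then $g$ does not factor}

Suppose that $g(x,y)=\ip{a(x)}{b(y)}$. There is a $j$ such that every signed grid is the $j$-th entry of some $y\in E'$ with $\|b(y)\|\le j$. Otherwise we could pick an exception $f_j$ for each $j$, and $y=(f_j)_j$ would have $\|b(y)\|>j$ for all $j$.

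Fix this $j$, and colour each $p\in\R^2$ by $\lceil\|a(j,p)\|\rceil$. Fix $S_0\subseteq\R$ of size $\aleph_1$. For each $t\in\R$, some colour occurs infinitely often on $S_0\times\{t\}$. A single colour $m$ does so for at least $\aleph_2$ values of $t$. Given $N$, choose for each such $t$ a set $S(t)\subseteq S_0$ of size $N$ such that $S(t)\times\{t\}$ has colour $m$. There are only $\aleph_1$ possible sets, so one of them is chosen infinitely often. Thus colour $m$ contains an $N\times N$ grid for every $N$.

By averaging over signs, some $\epsilon_p\in\{\pm1\}$ on this grid satisfy $\|\sum_p\epsilon_pa(j,p)\|\le mN$. Take $y$ with $\|b(y)\|\le j$ whose $j$-th entry is the signed grid with these signs. Then
\[
N^{3/2}=\Big\langle\sum_p\epsilon_pa(j,p),\,b(y)\Big\rangle\le jmN,
\]
which is false for large $N$.

\subsection{Transfer to a stationary kernel}

Fix a Cantor set $D\subseteq\R$ that is linearly independent over $\mathbb Q$ \cite[\S19.A]{kechris}. By a Borel coding, identify $E$ and $E'$ with disjoint Borel subsets of $D$. The map $(e,f)\mapsto e-f$ is injective on $E\times E'$, and its image is disjoint from its negative. Put $\kappa_0(e-f)=g(e,f)$, let $\kappa_0=0$ elsewhere, and set $\kappa(z)=\kappa_0(z)+\kappa_0(-z)$.

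By the Lusin--Souslin theorem, $\kappa$ is Borel. It vanishes outside the compact set $D-D$. This set is null: otherwise Steinhaus's theorem would make $D$ generate the group $\R$, whereas that subgroup misses $e/2$ for $e\in D$.

On $E\times E'$, the kernel $\kappa(x-y)$ equals $g$. So if it is decomposable, $g$ factors.

Conversely, let $g=\ip{a(\cdot)}{b(\cdot)}$. It suffices to factor $\kappa_0(x-y)$. Extend $D$ to a Hamel basis, and write $x_e$ for the coefficient of $e$ in $x$. For each $x$, only finitely many coefficients are nonzero. If $x-y=e-f$ with $e\in E$ and $f\in E'$, then $y_e=x_e-1$ and $y_f=x_f+1$. Split $\kappa_0(x-y)$ into four parts, according to which of $x_e,x_f$ vanish. Let $(\delta_u)$ be the standard basis of $\ell^2(\R)$.
\begin{itemize}
\item The part with $x_e\ne0$ and $x_f\ne0$ has finitely many nonzero entries in each row. It factors by pairing that row with $\delta_y$.
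\item The part with $x_e=x_f=0$ has $y_e=-1$ and $y_f=1$. It has finitely many nonzero entries in each column, and factors in the same way.
\item The part with $x_e\ne0$ and $x_f=0$ equals
\[
\Big\langle\sum_{e\in E:\,x_e\ne0}\delta_{x-e}\otimes a(e),\ \sum_{f\in E':\,y_f=1}\delta_{y-f}\otimes b(f)\Big\rangle.
\]
\item The part with $x_e=0$ and $x_f\ne0$ equals
\[
\Big\langle\sum_{f\in E':\,x_f\ne0}\delta_{x+f}\otimes b(f),\ \sum_{e\in E:\,y_e=-1}\delta_{y+e}\otimes a(e)\Big\rangle.
\]
\end{itemize}
All these sums are finite, so all four parts factor. \qed

\section{Proof of Theorem~\ref{thm:rep}}\label{app:rep}

Write $\gamma(g)\le t$ if $g(x,y)=\ip{a(x)}{Ja(y)}$, where $J$ is a self-adjoint contraction and $\|a(x)\|^2\le t$ for all $x$. Equivalently, $g=g_+-g_-$ with $g_\pm$ PD and $g_+(x,x)+g_-(x,x)\le t$. Such bounds add under sums, and they imply $|g|\le t$. The rank of a kernel is the supremum of the ranks of its Gram matrices. Note that $k$ is bounded, as two-point data sets give $|k|\le2\tau_0$.

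\subsection{One low-rank part for all data sets}

\begin{lemma}\label{lem:rank}
For each $s\ge0$ there is a kernel $h$ of rank at most $2s$ with $\gamma(k-h)\le2\tau_s$.
\end{lemma}
\begin{proof}
First let $X$ be finite, with Gram matrix $K$. For a strictly positive probability vector $p$, put $D=\operatorname{diag}(p)$. Let $T$ be $D^{1/2}KD^{1/2}$ with its $s$ eigenvalues of largest modulus set to zero. Then $\|T\|_*\le\tau_s$. For rational $p$ this follows by repeating data points, and in general by continuity. The matrices $R_p=D^{-1/2}|T|D^{-1/2}$ and $H_p=K-D^{-1/2}TD^{-1/2}$ satisfy
\[
\operatorname{rank}H_p\le s,\qquad -R_p\preceq K-H_p\preceq R_p,\qquad \sum_xp_xR_p(x,x)\le\tau_s.
\]

Fix $\varepsilon>0$. Some convex combination $\sum_i\theta_iR_{p_i}$ has all diagonal entries below $\tau_s+\varepsilon$. Otherwise, separation gives a probability vector $q$ with $\sum_xq_xR_p(x,x)\ge\tau_s+\varepsilon$ for all $p$. This is impossible when $p\ge(1-\delta)q$ and $\delta$ is small.

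Put $R=\varepsilon I+\sum_i\theta_iR_{p_i}$ and $B=R^{-1/2}KR^{-1/2}$. Let $\Pi$ be the spectral projection of $B$ for eigenvalues of modulus greater than $2$, and let $m$ be its rank. The matrices $S_i=\Pi R^{-1/2}R_{p_i}R^{-1/2}\Pi$ satisfy $\sum_i\theta_iS_i\preceq\Pi$, so $\tr S_i\le m$ for some $i$. For this $i$, put
\[
\Delta=B\Pi-\Pi R^{-1/2}H_{p_i}R^{-1/2}\Pi.
\]
Then $-S_i\preceq\Delta\preceq S_i$, and evaluating in an eigenbasis of $\Delta$ gives $\|\Delta\|_*\le m$. On the other hand, $\Delta$ differs from $B\Pi$ by rank at most $s$, so $\|\Delta\|_*\ge2(m-s)$ by the Eckart--Young--Mirsky theorem. Hence $m\le2s$. The matrix $h=R^{1/2}B\Pi R^{1/2}$ has rank $m$. Since $\|B(I-\Pi)\|\le2$, we get $\gamma(k-h)\le2\tau_s+4\varepsilon$.

For general $X$, consider pairs of functions $g_\pm:X\times X\to[-2\tau_s-4,\,2\tau_s+4]$. For each finite subset of $X$ and each $\varepsilon\in(0,1)$, require on that subset that $g_\pm$ be PD kernels, that their diagonals sum to at most $2\tau_s+4\varepsilon$, and that $k-g_++g_-$ have rank at most $2s$. These conditions are closed under pointwise convergence, and finitely many can be met at once. By Tychonoff's theorem, all can be met at once.
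\end{proof}

\subsection{Computing the low-rank part from landmarks}

\begin{lemma}\label{lem:nys}
For each $s\ge0$ there are points $z_1,\dots,z_m$ with $m\le8s$, and a symmetric matrix $W$, such that
\[
k_s(x,y)=\mathbf k_x^\top W\mathbf k_y,\qquad \mathbf k_x=(k(x,z_i))_{i\le m},
\]
satisfies $\gamma(k-k_s)\le176\,\tau_s$.
\end{lemma}
\begin{proof}
If $\tau_s=0$, then $k$ has rank at most $s$, and the inverse of a largest nonsingular Gram matrix reproduces it exactly. Otherwise, scale $k$ so that $\tau_s=1/16$. Lemma~\ref{lem:rank} gives
\[
k(x,y)=b(x)^\top Db(y)+\ip{a(x)}{Ja(y)}.
\]
Here $a$ maps into a Hilbert space $\mathcal H$ with $\|a\|^2\le1/8$, and $J$ is a self-adjoint contraction. The matrix $D$ is symmetric, and $b:X\to\R^r$ is bounded, with values spanning $\R^r$ and $r\le2s$.

\emph{Choice of landmarks.} Put $v(x)=(b(x),a(x))$, and let $Q$ be the projection of $\R^r\oplus\mathcal H$ onto $\mathcal H$. For a finite list $Z=(z_1,\dots,z_m)$, let $V,B,A$ have columns $v(z_i),b(z_i),a(z_i)$, respectively. Put $M=Q+VV^*$. This is a finite-rank perturbation of the identity, so its determinant is defined. The inequalities of Fischer and Hadamard give
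\[
\det M\le\det(BB^\top)\det(I+A^*A)\le(m\sup\|b\|^2)^r(9/8)^m.
\]
Thus $\Phi(Z)=2^{-m}\det M$ is bounded over all finite lists. It is positive when the $b(z_i)$ span $\R^r$. Choose $Z$ with $\Phi(Z)\ge\frac45\sup\Phi$, and put $\ell(x)=\ip{v(x)}{M^{-1}v(x)}$. Appending $x$ multiplies $\Phi$ by $(1+\ell(x))/2$, and deleting $z_i$ multiplies it by $2(1-\ell(z_i))$. Therefore
\[
\ell(x)\le3/2\quad(x\in X),\qquad \ell(z_i)\ge3/8\quad(i\le m).
\]
The matrix $L=V^*M^{-1}V$ satisfies $0\preceq L\preceq I$. For $w\in\ker B$ we have $Vw\in\mathcal H$, so $Q\preceq M$ gives $w^\top Lw\le\|Aw\|^2$. As $\ker B$ has codimension at most $r$, we obtain $3m/8\le\tr L\le r+m/8$. Hence $m\le4r\le8s$.

\emph{Choice of $W$.} Put $w_x=V^*M^{-1}v(x)$ and $e_x=QM^{-1}v(x)$. Then
\[
b(x)=Bw_x,\qquad a(x)=Aw_x+e_x,\qquad \|w_x\|^2+\|e_x\|^2=\ell(x)\le3/2.
\]
Let $G=B^\top DB+A^*JA$ be the Gram matrix of the landmarks. Substitution gives
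\[
\mathbf k_x=Gw_x+A^*Je_x,\qquad k(x,y)=w_x^\top Gw_y-\ip{Aw_x}{JAw_y}+\ip{a(x)}{Ja(y)}.
\]
Define $S=(I+A^*A)^{1/2}$, $G'=S^{-1}GS^{-1}$, $p_x=Sw_x$ and $q_x=S^{-1}A^*Je_x$. Then $S^{-1}\mathbf k_x=G'p_x+q_x$ and $\|q_x\|^2\le3/2$. Also
\[
\|p_x\|^2=\|w_x\|^2+\|a(x)-e_x\|^2\le\big(\sqrt{3/2}+\sqrt{1/8}\big)^2<5/2,
\]
and in particular $\|Aw_x\|^2<5/2$.

Let $\Pi$ be the spectral projection of $G'$ for eigenvalues of modulus greater than $1$. Let $W'$ invert $G'$ on the range of $\Pi$ and vanish on its orthogonal complement. Put $W=S^{-1}W'S^{-1}$. Expanding $k_s$ gives
\begin{align*}
(k-k_s)(x,y)={}&p_x^\top G'(I-\Pi)p_y-(p_x^\top\Pi q_y+q_x^\top\Pi p_y)-q_x^\top W'q_y\\
&-\ip{Aw_x}{JAw_y}+\ip{a(x)}{Ja(y)}.
\end{align*}
Each of the five terms is given by a self-adjoint contraction, the second acting on $(p_x,q_x)$. Hence $\gamma(k-k_s)\le\frac52+4+\frac32+\frac52+\frac18<11=176\,\tau_s$.
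\end{proof}

\subsection{Bounded features}

We use Kashin's theorem, in the form given by the volume ratio argument \cite[Chapter~6]{pisierVol}. There is an absolute $c>0$ such that, for every $r\ge1$, a uniformly random $2r$-dimensional subspace of $\R^{3r}$ satisfies
\begin{equation}\label{eq:kashin}
\|v\|_1\ge c\sqrt{3r}\,\|v\|_2\quad\text{for all its vectors }v
\end{equation}
with probability greater than $1/2$.

\begin{lemma}\label{lem:bdd}
If $\gamma(g)\le t$, then $g$ has a representing measure of mass at most $2t/c^2$. If $g$ has rank at most $r$, the measure can be taken to be a sum of at most $6r$ point masses whose absolute weights obey this bound. Each of these features is a continuous piecewise linear function of finitely many sections $g(\cdot,y)$.
\end{lemma}
\begin{proof}
We may assume that $g\ne0$. A random orthogonal splitting gives $\R^{3r}=U\oplus V\oplus V'$, with summands of dimension $r$, such that both $U\oplus V$ and $U\oplus V'$ satisfy \eqref{eq:kashin}. The projection of the cube $[-1,1]^{3r}$ onto either subspace has support function $\|\cdot\|_1$ there. It therefore contains the ball of radius $c\sqrt{3r}$. Each projection has a continuous piecewise linear right inverse with values in the cube: triangulate the image, lift the vertices, and extend affinely.

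We thus obtain maps $f,f'$ from the unit ball of $U$ to the cube with
\[
f(u)\in c\sqrt{3r}\,u+V,\qquad f'(u)\in c\sqrt{3r}\,u+V'.
\]
By orthogonality, $\ip{f(u)}{f'(u')}=3rc^2\ip u{u'}$.

Let $g=\ip{a(\cdot)}{Ja(\cdot)}$ have rank at most $r$. Compress $J$ to the closed span of $a(X)$; its rank then equals that of $g$. Let $u_x$ be the projection of $a(x)/\sqrt t$ onto the range of $J$, which we identify with a subspace of $U$. Then $\|u_x\|\le1$ and $g(x,y)=t\ip{u_x}{Ju_y}$. Finitely many vectors $Ju_y$ span this range, so $u_x$ is a linear function of finitely many values $g(x,y)$.

Put $\varphi_i^\pm(x)=\frac12\big(f_i(u_x)\pm f_i'(Ju_x)\big)\in[-1,1]$. Averaging $g(x,y)$ with $g(y,x)$ gives
\[
g(x,y)=\frac t{3rc^2}\sum_{i=1}^{3r}\big(\varphi_i^+(x)\varphi_i^+(y)-\varphi_i^-(x)\varphi_i^-(y)\big),
\]
which is the required representation.

For arbitrary rank, apply this on each finite subset of $X$ and extend the features by zero. The resulting net of measures is bounded, so it has a weak$^*$ cluster point. This measure represents $g$, because each function $\varphi\mapsto\varphi(x)\varphi(y)$ is continuous.
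\end{proof}

\subsection{All scales at once}

Put $s_0=0$. Let $s_{i+1}$ be the least element of $\{1,2,4,\dots\}$ with $\tau_{s_{i+1}}\le\tau_{s_i}/2$. Stop if $\tau_{s_i}=0$ or if there is no such element. Take $k_s$ from Lemma~\ref{lem:nys}, noting that $k_0=0$.

For $i\ge1$, the kernel $k_{s_i}-k_{s_{i-1}}$ has rank at most $12s_i$ and satisfies $\gamma\le352\,\tau_{s_{i-1}}$. Lemma~\ref{lem:bdd} represents it by a measure $\mu_i$ with at most $72s_i$ atoms and mass at most $C_1\tau_{s_{i-1}}$, where $C_1=704/c^2$. If the sequence stops at $s_I$, the same lemma represents $k-k_{s_I}$ by a measure $\mu_{I+1}$ of mass at most $C_1\tau_{s_I}$. If it never stops, $k_{s_i}\to k$ uniformly. In both cases $\mu=\sum_i\mu_i$ represents $k$ and has mass at most $2C_1\tau_0$.

\textit{(i)} Given $s\ge1$, let $s'$ be the power of two in $[s,2s)$, and let $i$ be the last index with $s_i\le s'$. Then $\tau_{s_i}\le2\tau_{s'}\le2\tau_s$, since otherwise $s_{i+1}$ would exist and be at most $s'$. The measures $\mu_1,\dots,\mu_i$ have at most $144s_i\le288s$ atoms in total. The remaining ones have total mass at most $2C_1\tau_{s_i}\le4C_1\tau_s$. Any integer $C\ge\max(288,4C_1)$ works.

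\textit{(ii)} Deleting $s$ atoms of any representing measure changes $K/n$ by rank at most $s$. What remains is an integral of the matrices $[\varphi(x_i)\varphi(x_j)]/n$, each of nuclear norm at most $1$. The Eckart--Young--Mirsky theorem gives $\sum_{j>s}\sigma_j\le\|\mu\|_s$.

\textit{(iii)} If $\tau_s\to0$, the sequence can stop only when $\tau_{s_I}=0$, and then $\mu_{I+1}=0$. Give the atoms of $\mu_i$ indices in $(72s_i,144s_i]$. These ranges are disjoint, and we set $c_j=0$ and $\varphi_j=0$ at unused indices. The tail bound is the estimate in (i).

List the landmarks of $k_{s_1},k_{s_2},\dots$ in order, continuing with arbitrary points if the list is finite. Every section of $k_{s_i}-k_{s_{i-1}}$ is a linear combination of the functions $k(\cdot,z_l)$ with $l\le16s_i$. Each atom of $\mu_i$ has index $j>16s_i$, so Lemma~\ref{lem:bdd} gives the stated form of $\varphi_j$. \qed

\end{document}
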